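\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\PR}{\mathrm{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\cmmse}{\operatorname{cmmse}}
\newcommand{\Rc}{R^{\mathrm{caus}}}
\newcommand{\Me}{M^{\mathrm{er}}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
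\newcommand{\avg}{\frac{1}{n}\sum_{i=1}^n}

\begin{document}
\allowdisplaybreaks

\title{Dimension-Free Robustness of the MMSE over Memoryless Channels: A Single-Letter Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum mean square error (MMSE) is continuous under vanishing degradations of a fixed measurement. We study what remains of this property when the dimension is unbounded, the prior is arbitrary, and the perturbation is chosen by an adversary who knows the signal. A signal with letters in a compact set is observed through a weakly continuous, non-constant memoryless channel. We compare the best per-letter error that one estimator can guarantee against all small perturbations with the MMSE under small, known, memoryless degradations. As first the perturbation and then the degradation vanish, the largest gap between the two, over all dimensions and priors, converges to a single-letter constant: the largest Jensen gap of the one-letter MMSE among input laws that share an output law. The constant is zero exactly when the output law determines the input law, as it does for every additive noise. For these channels, stability under random noise is equivalent to robustness against adversaries. If the mutual information of the channel is finite and continuous in the input law, the same constant governs causal estimation of arbitrary sources, with no degradation in the benchmark. For finite alphabets and a corrupted fraction $\eps$, it suffices to compare with random erasures, at a rate of order $\eps$ if all transition probabilities are positive and of order $\eps\log(1/\eps)$ otherwise. Both orders are necessary for noisy channels with linearly independent rows and no unused output letter. The formulas extend to continuous costs.
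\end{abstract}

\section{Introduction}
\label{s:intro}

\IEEEPARstart{P}{ractitioners} rely on minimum mean square error (MMSE) estimation although their measurements never follow the assumed model exactly. Yet the MMSE is a discontinuous function of the model~\cite{WV,YL}. Domanovitz and Khina~\cite{DK} reconciled these two facts. They showed that the MMSE is continuous when second moments converge and the perturbed measurement is a degraded version of the nominal one, a property that they named \emph{Markovian continuity}. They also asked for further continuity conditions, and for dynamical and frequentist counterparts.

Their theorem fixes the nominal pair and lets the perturbation vanish. An image, a codeword or a time series has many letters, however, and what is small is the perturbation \emph{per letter}. A guarantee for such signals should be uniform in the number of letters and in the prior. It should also be met by one estimator that is not told how the measurement was perturbed. This raises two questions.
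\begin{itemize}
\item \textit{Random versus adversarial perturbations.} Suppose that the per-letter MMSE barely changes when each letter of the measurement suffers a little independent noise. Is there an estimator that remains nearly optimal when an adversary, who knows the signal, rewrites a small fraction of the letters?
\item \textit{Long horizons.} Is the time-averaged causal MMSE continuous uniformly in the horizon, with no Markov, stationarity or mixing assumption on the source?
\end{itemize}

We answer both questions for signals with letters in a compact set, observed through a weakly continuous, non-constant memoryless channel $W$. For the second question we also assume that the mutual information of $W$ is finite and continuous in the input law. Let $B(\rho)$ be the MMSE in estimating one letter with law $\rho$ from one channel output, and let $\rho W$ be the law of that output. Both answers are given by the number
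\begin{equation}
\label{eq:Gamma}
\Gamma(W) \triangleq \sup \Bigl\{ B\Bigl(\sum_{j=1}^J \alpha_j\rho_j\Bigr) - \sum_{j=1}^J \alpha_j B(\rho_j) \Bigr\},
\end{equation}
where the supremum is over all $J$, all probability vectors $\alpha$, and all input laws with $\rho_1 W=\dots=\rho_J W$.

In Section~\ref{s:main} we prove that $\Gamma(W)$ is exactly the worst-case price of passing from random to adversarial perturbations, and that it vanishes if and only if the map $\rho\mapsto\rho W$ is one-to-one. The first question thus has a positive answer for all priors precisely for these \emph{identifiable} channels. In Section~\ref{s:causal} we prove that $\Gamma(W)$ is also the exact size of the worst discontinuity of the causal MMSE, which settles the second question.

Section~\ref{s:finite} treats finite alphabets. There we determine how many random erasures are needed to account for one adversarial substitution, and we give a frequentist version that holds for every individual input sequence. Section~\ref{s:costs} extends the formulas to other costs, and Section~\ref{s:discussion} lists open problems. Table~\ref{tab:results} summarizes the results. The model and earlier work are presented in Section~\ref{s:existing}, and standard tools are collected in Appendix~\ref{app:background}.

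The upper bounds rest on one observation. Consider the conditional law of a measurement letter given most of the other letters. On average over the letters, this law can be recovered from a corrupted measurement, whatever the joint law is. The reason is that the corruption pattern has small entropy, so revealing it changes few of these conditional laws. An estimator that knows the conditional law of an output letter knows that of the input letter up to the ambiguity in~\eqref{eq:Gamma}. A matching construction shows that this ambiguity cannot always be resolved robustly.

\subsection{Notation}

Logarithms are natural. Entropy, mutual information and Kullback--Leibler divergence are denoted by $H$, $I$ and $\KL$, and $h_2$ is the binary entropy function. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. For a string $A$ and a set $S$ of positions, $A_S=(A_j)_{j\in S}$. We write $A_{<i}$ for $(A_1,\dots,A_{i-1})$ and $S\setminus i$ for $S\setminus\{i\}$. The set of laws on a space $\cX$, with the topology of weak convergence, is $\cP(\cX)$.

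\section{Discussion of Existing Results}
\label{s:existing}

The following model is in force throughout.

\begin{defn}[channel and prior]
\label{def:model}
The input alphabet $\cX\subset\reals^k$ is compact. The output alphabet $(\cY,d)$ is a complete separable metric space with $d\le1$. The channel $W$ is a probability kernel from $\cX$ to $\cY$ such that $x\mapsto W(\cdot|x)$ is weakly continuous. It is \emph{non-constant} if this map is not constant, and \emph{identifiable} if $\rho\mapsto\rho W$ is one-to-one on $\cP(\cX)$.

The signal $X=(X_1,\dots,X_n)$ has an arbitrary law $P$ on $\cX^n$. Given $X$, the letters of $Y=(Y_1,\dots,Y_n)$ are independent, with $Y_i\sim W(\cdot|X_i)$.
\end{defn}

Typical metrics are the Hamming distance and $\min\{1,\|y-y'\|\}$. For any observation $O$, the per-letter MMSE is
\[
\mmse(X|O)\triangleq\avg \E\|X_i-\E[X_i|O]\|^2 .
\]
Its causal version $\cmmse(X|Y)$ uses $\E[X_i|Y_1,\dots,Y_i]$ in the $i$th term.

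\begin{defn}[degradations and perturbations]
\label{def:errors}
A \emph{memoryless $\delta$-degradation} $Y'$ is obtained by passing the letters of $Y$ independently through one kernel $K$ from $\cY$ to $\cY$ that satisfies $\E[d(Y_i,Y_i')|X_i=x]\le\delta$ for all $x\in\cX$. Set
\[
M_\delta(P)\triangleq\sup_K \mmse(X|Y').
\]
An \emph{$\eps$-perturbation} is any $\tY\in\cY^n$, jointly distributed with $(X,Y)$, such that $\avg\E\, d(Y_i,\tY_i)\le\eps$. The \emph{robust MMSE} is
\[
R_\eps(P)\triangleq\inf_f\ \sup_{\tY}\ \avg\E\|X_i-f_i(\tY)\|^2 ,
\]
where $f$ is measurable and $\tY$ ranges over the $\eps$-perturbations. Its causal version $\Rc_\eps(P)$ requires $f_i$ to depend on the first $i$ letters only.
\end{defn}

In $M_\delta$ the estimator knows the kernel. In $R_\eps$ the perturbation is chosen after the estimator, and it may depend on all of $X$ and $Y$. Clearly,
\begin{equation}
\label{eq:trivial}
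\mmse(X|Y)\le M_\delta(P)\le R_\delta(P).
\end{equation}

In fixed dimension the following is known. It builds on the semicontinuity and continuity theorems of Wu and Verd\'u~\cite{WV} and Y\"uksel and Linder~\cite{YL}.

\begin{thm}[{\cite[Section~III]{DK}}]
\label{thm:DK}
Let random vectors $(X^{(m)},Y^{(m)})$ of fixed dimensions converge in probability to $(X,Y)$. Assume that the second moments of the entries of $X^{(m)}$ converge to those of $X$, which are finite. Then
\[
\limsup_{m\to\infty}\mmse(X^{(m)}|Y^{(m)})\le\mmse(X|Y).
\]
If $X - Y - Y^{(m)}$ is a Markov chain for every $m$, then $\mmse(X^{(m)}|Y^{(m)})\to\mmse(X|Y)$.
\end{thm}

The proof approximates the conditional mean by a continuous function, whose modulus of continuity depends on the law of $(X,Y)$. Two different obstructions appear when the dimension grows.

\begin{example}[a phase transition]
\label{ex:code}
Let $X$ be uniform over a random code for a binary symmetric channel, with rate just below capacity. Then $\mmse(X|Y)\to0$. A little extra independent noise brings the capacity below the rate, and the MMSE jumps to its value for an uncoded input. Such transitions are well known; see~\cite{MGS} for the Gaussian channel and Theorem~\ref{thm:finite} below. Thus Markovian continuity is not uniform in the dimension, and $R_\eps$ has to be compared with $M_\delta$ rather than with the nominal MMSE.
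\end{example}

\begin{example}[stable under noise, yet fragile]
\label{ex:fragile}
Let $\cX=[0,1]$ and $Y_i\sim\mathrm{Bernoulli}(X_i)$. With probability $1/2$, all $X_i$ equal $1/2$. Otherwise they are i.i.d.\ $\mathrm{Bernoulli}(1/2+n^{-1/4})$. The frequency of ones reveals which case occurred, even after a small known memoryless degradation. Hence $\limsup_n M_\delta=O(\delta)$. In the second case, an adversary can turn an expected fraction $n^{-1/4}$ of the letters from one to zero so that the output consists of fair bits, as in the first case. The MMSE then tends to $1/16$.
\end{example}

We will show that Example~\ref{ex:fragile} displays the only mechanism that separates $R_\eps$ from $M_\delta$.

Several works address parts of this picture. Krainovic, Soltanolkotabi and Heckel~\cite{KSH} showed that training with added noise gives the optimal worst-case \emph{linear} denoiser for a Gaussian subspace model, and reported similar behavior for image denoisers in experiments. Hopkins and Li~\cite{HL} proved adversarial robustness of belief propagation for broadcast models on trees. Yu and Zadik~\cite{YZ} showed that instability of the MMSE under noise makes stable algorithms fail. Polyanskiy and Wu~\cite{PW} proved dimension-free continuity of the output \emph{entropy}, a quantity that does not jump in Example~\ref{ex:code}. For long horizons, Demirci, Kara and Y\"uksel~\cite{DKY} bound the effect of channel perturbations in partially observed Markov models under regularity conditions. To our knowledge, no earlier result relates the two errors of Definition~\ref{def:errors} for arbitrary priors and general memoryless channels.

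Our proofs borrow two classical ideas. The first is to express a Bayes estimate through the law of the output. This is the empirical Bayes method of Robbins~\cite{Robbins}. Its form for dependent signals underlies universal denoising and filtering over channels of full rank~\cite{DUDE,filtering}. The second is to differentiate an information quantity with respect to an erasure probability, as in the area theorem~\cite{AKtB} and in Montanari's decoupling argument~\cite{Montanari}. We apply it to the information that the measurement carries about the corruption pattern.

\section{Main Results}
\label{s:main}

\begin{table*}[t]
\centering
\small
\caption{Summary of results. All are in the model of Definition~\ref{def:model}, and all suprema are over every dimension and every prior.}
\label{tab:results}
\begin{tabularx}{\textwidth}{@{}l X X@{}}
\toprule
\textbf{Result} & \textbf{Additional assumption} & \textbf{Conclusion}\\
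\midrule
Thm.~\ref{thm:main} & $W$ is non-constant & $\sup(R_\eps-M_\delta)\to\Gamma(W)$ as $\eps\downarrow0$ and then $\delta\downarrow0$\\
Thm.~\ref{thm:zero} & None & $\Gamma(W)=0$ if and only if $W$ is identifiable\\
Thm.~\ref{thm:causal} & $W$ is non-constant, with finite continuous mutual information & $\sup(\Rc_\eps-\cmmse)\to\Gamma(W)$ as $\eps\downarrow0$\\
Thm.~\ref{thm:finite} & Finite alphabets & Erasures at a rate of order $\eps$ or $\eps\log(1/\eps)$ suffice\\
Cor.~\ref{cor:frequentist} & Finite alphabets & The guarantee holds for every input sequence\\
\bottomrule
\end{tabularx}
\end{table*}

\begin{thm}[price of robustness]
\label{thm:main}
For every $\delta,\eta>0$ there is $\eps>0$, depending only on $\delta$, $\eta$ and the channel, such that
\begin{equation}
\label{eq:upper}
R_\eps(P)\le M_\delta(P)+\Gamma(W)+\eta
\end{equation}
for all $n$ and all $P\in\cP(\cX^n)$. If $W$ is non-constant, then
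\begin{equation}
\label{eq:main}
\lim_{\delta\downarrow0}\,\lim_{\eps\downarrow0}\,\sup_{n,P}\,\bigl[R_\eps(P)-M_\delta(P)\bigr]=\Gamma(W).
\end{equation}
\end{thm}

We first identify the channels for which the price is zero. Let the laws $\rho_j$ in~\eqref{eq:Gamma} have the common output law $\nu$, and let $g_j(y)$ be the conditional mean of the input under $\rho_j$. The conditional mean under the mixture is $\bar g=\sum_j\alpha_jg_j$. Therefore the difference in~\eqref{eq:Gamma} equals
\begin{equation}
\label{eq:variance}
\sum_{j}\alpha_j\int\|g_j-\bar g\|^2\,d\nu .
\end{equation}

\begin{thm}[zero price]
\label{thm:zero}
$\Gamma(W)=0$ if and only if $W$ is identifiable.
\end{thm}

\begin{IEEEproof}
If $W$ is identifiable, the laws in~\eqref{eq:Gamma} coincide. Conversely, let $\Gamma(W)=0$, and let $\mathcal N$ be the space of finite signed measures $\sigma$ on $\cX$ with $\sigma W=0$. Every $\sigma\in\mathcal N$ has total mass zero, so it is a multiple of $\rho_1-\rho_2$ for two laws with the same output law $\nu$. By~\eqref{eq:variance}, $g_1=g_2$ $\nu$-almost everywhere. This says that $\int x\,W(\cdot|x)\,\sigma(dx)=0$. Hence $\mathcal N$ is closed under multiplication by each coordinate of $x$, and so by each polynomial. All moments of every $\sigma\in\mathcal N$ therefore vanish. Since $\cX$ is compact, $\sigma=0$.
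\end{IEEEproof}

\begin{example}
A channel with finite alphabets is identifiable exactly when its rows are linearly independent. The Poisson channel is identifiable, because the factorial moments of its output are the moments of its input. So is $Y_i=X_i+N_i$ for i.i.d.\ noise of \emph{any} law, independent of $X$. Indeed, the characteristic function of the noise is nonzero near the origin, so $\rho W$ determines the moments of $\rho$.
\end{example}

\begin{example}
For the channel of Example~\ref{ex:fragile}, the output law determines only the input mean $\mu$. For $0<\mu<1$, the possible conditional means are $\mu+s(y-\mu)$ with $s\in[0,1]$. They form a segment of squared length $\mu(1-\mu)$ in $L^2(\nu)$. By~\eqref{eq:variance}, $\Gamma(W)=\max_\mu\mu(1-\mu)/4=1/16$. Thus Example~\ref{ex:fragile} is extremal.
\end{example}

The next corollary is the counterpart of Theorem~\ref{thm:DK} in growing dimension.

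\begin{cor}[stability under noise and robustness]
\label{cor:equiv}
Let $W$ be identifiable. For every sequence of priors $P_n\in\cP(\cX^n)$, the following are equivalent:
\begin{enumerate}
\item $\lim_{\delta\downarrow0}\limsup_n\,[M_\delta(P_n)-\mmse(X|Y)]=0$;
\item $\lim_{\eps\downarrow0}\limsup_n\,[R_\eps(P_n)-\mmse(X|Y)]=0$.
\end{enumerate}
Suppose that they hold, and that $(\tilde X,\tY)$ satisfy $\avg\E\|\tilde X_i-X_i\|^2\to0$ and $\avg\E\,d(Y_i,\tY_i)\to0$. Then
\[
\limsup_{n\to\infty}\,\bigl[\mmse(\tilde X|\tY)-\mmse(X|Y)\bigr]\le0,
\]
and the difference tends to zero if $X-Y-\tY$ is a Markov chain for every $n$.

If $W$ is non-constant and not identifiable, then some sequence of priors satisfies 1) but not 2).
\end{cor}

The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:equiv} use four lemmata. We write $c(x,u)=\|x-u\|^2$ and restrict estimates, without loss, to the convex hull $\cU$ of $\cX$. We fix $L$ such that $0\le c\le L$ on $\cX\times\cU$ and $c$ is $L$-Lipschitz in $u$.

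The first lemma reduces the output to a finite alphabet. Fix a dense sequence $y_1,y_2,\dots$ in $\cY$ in which every term recurs infinitely often. Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ uniform on $[0,1]$. The \emph{$r$-label} of $y\in\cY$ is the random vector
\[
\bigl(\mathbf 1\{\zeta_j\le d(y,y_j)\}\bigr)_{j\le r}\in\{0,1\}^r .
\]
Its law is denoted by $Q_r(\cdot|y)$. Different letters of a string are labeled with independent copies of $\zeta$, independent of everything else. Let $B_r(\rho)$ be the MMSE in estimating a letter with law $\rho$ from the $r$-label of its output.

\begin{lem}[labels]
\label{lem:labels}
\leavevmode
\begin{enumerate}
\item With the same $\zeta$, the $r$-labels of $y$ and $\tilde y$ differ with probability at most $r\,d(y,\tilde y)$.
\item The labels of all orders together determine $y$ almost surely.
\item $B_r$ is continuous on $\cP(\cX)$, and $B_r\ge B$.
\item For every $\delta>0$ there are $r_0$ and $\varphi:\{0,1\}^{r_0}\to\cY$ such that replacing each output letter by $\varphi$ of its $r_0$-label is a memoryless $\delta$-degradation.
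\end{enumerate}
\end{lem}

The second lemma is the main step. It concerns an arbitrary random string and involves no channel. Let $T_1,\dots,T_n$ be i.i.d.\ uniform on $[0,1]$, and let $S_t=\{j:T_j\le t\}$. For $\delta\in(0,1]$, put
\begin{equation}
\label{eq:S}
S=S_\tau,\qquad \tau\text{ uniform on }[1-\delta,1].
\end{equation}
The variables $T$ and $\tau$ are independent of each other and of all strings. Set $\lambda_q(\eps)=h_2(\eps)+\eps\log q$.

\begin{lem}[robust prediction]
\label{lem:predict}
Let $A$ be a random string of length $n$ over an alphabet $\cA$ of size $q$, and let $\eps\in(0,1/2]$. Call a string $\tA\in\cA^n$, jointly distributed with $A$, \emph{admissible} if $\avg\PR(\tA_i\ne A_i)\le\eps$.
\begin{enumerate}
\item Let $p_i$ be the conditional law of $A_i$ given $(S,A_{S\setminus i})$. There are $\cP(\cA)$-valued functions $\hat p_i$ such that, for every admissible $\tA$,
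\[
\avg\E\|\hat p_i(\tA,S)-p_i\|_1\le5\sqrt{\lambda_q(\eps)/\delta}.
\]
\item Let $p_i$ be the conditional law of $A_i$ given $A_{<i}$. There are $\cP(\cA)$-valued functions $\hat p_i$ such that, for every admissible $\tA$,
\[
\avg\E\|\hat p_i(\tA_{<i})-p_i\|_1\le5\sqrt{\lambda_q(\eps)}.
\]
\end{enumerate}
\end{lem}

The third lemma turns a predicted law into an estimate. Let $\cD_r$ be the set of maps $D:\cP(\{0,1\}^r)\times\cY\to\cU$ that are Lipschitz for the metric $\|p-p'\|_1+d(y,y')$. By marginalizing the first argument, a member of $\cD_r$ is also a member of $\cD_{r+1}$, with no increase in its Lipschitz constant. Define
\[
\mathrm{risk}(\rho,D)=\iint c\bigl(x,D(\rho WQ_r,y)\bigr)\,W(dy|x)\,\rho(dx).
\]

\begin{lem}[a single-letter rule]
\label{lem:rule}
Let $b$ be a continuous function on $\cP(\cX)$ with $b\ge B$, and let $\eta>0$. There are $r$ and $D\in\cD_r$ such that
\[
\mathrm{risk}(\rho,D)\le b(\rho)+\Gamma(W)+\eta\qquad\forall\rho\in\cP(\cX).
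\]
\end{lem}

The last lemma generalizes Example~\ref{ex:fragile}.

\begin{lem}[fragile priors]
\label{lem:fragile}
Let $W$ be non-constant, and let $\alpha_j,\rho_j$ be as in~\eqref{eq:Gamma}. Put $B_-=\sum_j\alpha_jB(\rho_j)$ and $B_+=B(\sum_j\alpha_j\rho_j)$. There are priors $P_n$ with the following properties.
\begin{enumerate}
\item Both $\mmse(X|Y)$ and $\cmmse(X|Y)$ tend to $B_-$, and $\lim_{\delta\downarrow0}\limsup_nM_\delta(P_n)=B_-$.
\item For every $\eps\in(0,1]$ there are $\eps$-perturbations $\tY$, generated causally from $Y$ and independent randomness, with $\liminf_n\mmse(X|\tY)\ge B_+$.
\end{enumerate}
\end{lem}

Lemmata~\ref{lem:labels} and~\ref{lem:predict} are proved in Appendix~\ref{app:predict}, Lemma~\ref{lem:rule} in Appendix~\ref{app:rule}, and Lemma~\ref{lem:fragile} in Appendix~\ref{app:fragile}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in(0,1]$ and $\eta>0$. Take $r_0$ and $\varphi$ from Lemma~\ref{lem:labels}. Lemma~\ref{lem:rule} with $b=B_{r_0}$ gives a rule $D\in\cD_r$, with some Lipschitz constant $\ell$, and we may assume $r\ge r_0$. None of these choices depends on $n$ or $P$.

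Let $\eps\le1/(2r)$ and let $\tY$ be an $\eps$-perturbation. Let $A$ and $\tA$ be the strings of $r$-labels of $Y$ and $\tY$, formed with the same variables $\zeta$. By Lemma~\ref{lem:labels}, they differ in an expected fraction of at most $r\eps$ of the positions. Take $p_i$ and $\hat p_i$ from part~1) of Lemma~\ref{lem:predict}, with $r\eps$ in place of $\eps$. The average prediction error is at most
\[
\Delta=5\sqrt{\lambda_{2^r}(r\eps)/\delta}.
\]
Let $f_i(\tY)$ be the average of $D(\hat p_i(\tA,S),\tY_i)$ over $\zeta$ and $S$. The function $f$ does not depend on the choice of the perturbation. Since $c$ is convex and Lipschitz in $u$,
\begin{multline*}
\E\,c(X_i,f_i(\tY))\le\E\,c(X_i,D(p_i,Y_i))\\
+L\ell\,\E\bigl[\|\hat p_i-p_i\|_1+d(Y_i,\tY_i)\bigr].
\end{multline*}

Let $\rho_i$ be the conditional law of $X_i$ given $(S,A_{S\setminus i})$. The channel is memoryless, so under this conditioning $Y_i$ is still the output of $W$ with input $X_i$. Hence $p_i=\rho_iWQ_r$, and the first term on the right equals $\E\,\mathrm{risk}(\rho_i,D)$. Therefore,
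\begin{equation}
\label{eq:transfer}
R_\eps(P)\le\avg\E\,b(\rho_i)+\Gamma(W)+\eta+L\ell(\Delta+\eps).
\end{equation}

Now $\E\,b(\rho_i)$ is the MMSE in estimating $X_i$ from $S$, $A_{S\setminus i}$ and the $r_0$-label of $Y_i$. Define $Y'_j$ as $\varphi$ of the $r_0$-label of $Y_j$ if $j\in S_{1-\delta}$, and as the fixed point $y_1$ otherwise. This is a memoryless $2\delta$-degradation. Since $S_{1-\delta}\subseteq S$, it can be generated from the data just listed and independent randomness. Hence the average in~\eqref{eq:transfer} is at most $M_{2\delta}(P)$. For small enough $\eps$, the last term of~\eqref{eq:transfer} is at most $\eta$. Renaming $2\delta$ and $2\eta$ proves~\eqref{eq:upper}.

The limits in~\eqref{eq:main} exist by monotonicity, and the left side is at most $\Gamma(W)$ by~\eqref{eq:upper}. By Lemma~\ref{lem:fragile}, it is at least $B_+-B_-$ for every mixture in~\eqref{eq:Gamma}.
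\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:equiv}]
The equivalence follows from~\eqref{eq:trivial}, \eqref{eq:upper} and Theorem~\ref{thm:zero}. For each $\eps>0$ and all large $n$, we have $\mmse(X|\tY)\le R_\eps(P_n)$. By Minkowski's inequality, replacing $X$ by $\tilde X$ changes $\sqrt{\mmse(X|\tY)}$ by $o(1)$. This gives the upper limit. Under the Markov condition, also $\mmse(X|\tY)\ge\mmse(X|Y)$. The last assertion follows from Theorem~\ref{thm:zero} and Lemma~\ref{lem:fragile}.
\end{IEEEproof}

\begin{remark}
The perturbation in Lemma~\ref{lem:fragile} is independent replacement noise whose rate is unknown to the estimator. It obeys the Markov restriction of Theorem~\ref{thm:DK}. So, for the worst priors, not knowing the level of a weak noise costs as much as facing an adversary who knows the signal.
\end{remark}

\section{Continuity of the Causal MMSE}
\label{s:causal}

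For causal estimation, the degradation in the benchmark can be dropped. Let $I(\rho)$ denote the mutual information between an input with law $\rho$ and the output of $W$. We assume that $I(\cdot)$ is finite and continuous on $\cP(\cX)$. This holds if $\cY$ is finite. By dominated convergence, it also holds if $\cX$ is finite, and for additive nondegenerate Gaussian noise.

\begin{thm}[causal estimation of arbitrary sources]
\label{thm:causal}
Let $W$ be non-constant, with $I(\cdot)$ finite and continuous. Then
\[
\lim_{\eps\downarrow0}\,\sup_{n,P}\,\bigl[\Rc_\eps(P)-\cmmse(X|Y)\bigr]=\Gamma(W).
\]
\end{thm}

\begin{IEEEproof}
The lower bound follows from Lemma~\ref{lem:fragile}, because $\Rc_\eps\ge R_\eps$.

For the upper bound, let $I_r(\rho)$ be the mutual information between the input and the $r$-label of the output. It is continuous in $\rho$, and it increases to $I(\rho)$ by part~2) of Lemma~\ref{lem:labels}. By Dini's theorem,
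\[
\gamma_r\triangleq\sup_\rho\,[I(\rho)-I_r(\rho)]\to0 .
\]
The difference $I(\rho)-I_r(\rho)$ is the expected divergence between the posterior given the output and the posterior given its label. Pinsker's inequality gives $0\le B_r-B\le L\sqrt{2\gamma_r}$, so $B$ is continuous.

Fix $\eta>0$ and apply Lemma~\ref{lem:rule} with $b=B$. We obtain $D\in\cD_r$ with Lipschitz constant $\ell$. Increase $r$, keeping $\ell$, until $L\ell\sqrt{2\gamma_r}\le\eta$.

Let $A$ be the string of $r$-labels of $Y$, and let $\rho_i$ be the conditional law of $X_i$ given $Y_{<i}$. Then $\cmmse(X|Y)=\avg\E B(\rho_i)$. By the chain rule and memorylessness,
\begin{align*}
I(X;A)&=\sum_i\bigl[H(A_i|A_{<i})-H(A_i|X_i)\bigr],\\
I(X;Y)&=\sum_i\E\,I(\rho_i)\\
&\le\sum_i\bigl[H(A_i|Y_{<i})-H(A_i|X_i)\bigr]+n\gamma_r .
\end{align*}
Let $p_i$ be the conditional law of $A_i$ given $A_{<i}$. Its conditional law given $(Y_{<i},A_{<i})$ is $p_i^*=\rho_iWQ_r$. Since $I(X;A)\le I(X;Y)$,
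\begin{align*}
\sum_i\E\,\KL(p_i^*\|p_i)&=\sum_i\bigl[H(A_i|A_{<i})-H(A_i|Y_{<i})\bigr]\\
&\le n\gamma_r .
\end{align*}
Let $\eps\le1/(2r)$, and form $\tA$ as in the proof of Theorem~\ref{thm:main}. By Pinsker's inequality and part~2) of Lemma~\ref{lem:predict}, the causal functions $\hat p_i(\tA_{<i})$ predict $p_i^*$ with average error at most $\sqrt{2\gamma_r}+5\sqrt{\lambda_{2^r}(r\eps)}$. The estimator built from them and from $D$ is causal. The argument leading to~\eqref{eq:transfer}, with $p_i^*$ in place of $p_i$, gives
\begin{multline*}
\Rc_\eps(P)\le\cmmse(X|Y)+\Gamma(W)+2\eta\\
+L\ell\bigl(5\sqrt{\lambda_{2^r}(r\eps)}+\eps\bigr).
\end{multline*}
Let $\eps\downarrow0$ and then $\eta\downarrow0$.
\end{IEEEproof}

\begin{remark}
A perturbation generated causally from $Y$ and independent randomness cannot lower the causal MMSE, and the perturbation in Lemma~\ref{lem:fragile} is of this kind. Under the assumptions of Theorem~\ref{thm:causal}, the causal MMSE is therefore Markov continuous, uniformly over all horizons and sources, if and only if $W$ is identifiable.
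\end{remark}

\section{Finite Alphabets: Errors Versus Erasures}
\label{s:finite}

In this section $\cX$ and $\cY$ are finite and $d$ is the Hamming distance. Let $\Me_\delta(P)$ be the per-letter MMSE when each letter of $Y$ is erased independently with probability $\delta$. Define $B_{\max}=\max_\rho B(\rho)$ and
\[
\kappa(\eps)=
\begin{cases}
\eps, & \text{if } W(y|x)>0 \text{ for all } x,y,\\
\eps\log(1/\eps), & \text{otherwise}.
\end{cases}
\]
Applying the one-letter minimax estimator to each letter shows that $R_\eps(P)\le B_{\max}+L\eps$. The next theorem locates the erasure rate at which the price of robustness falls from this trivial bound to $\Gamma(W)$.

\begin{thm}[the erasure rate]
\label{thm:finite}
Let $\eta>0$. There are constants $C_1,C_2>0$, depending only on $\eta$ and the channel, such that the following hold.
\begin{enumerate}
\item If $0<\eps\le1/2$ and $C_1\kappa(\eps)\le\delta\le1$, then
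\[
\sup_{n,P}\,\bigl[R_\eps(P)-\Me_\delta(P)\bigr]\le\Gamma(W)+\eta .
\]
\item Assume that $W$ is non-constant and that every output letter has positive probability under some input. If $0<\eps\le C_2$ and $\delta\le C_2\kappa(\eps)$, then
\[
\sup_{n,P}\,\bigl[R_\eps(P)-\Me_\delta(P)\bigr]\ge B_{\max}-\eta .
\]
\end{enumerate}
\end{thm}

Under the assumptions of part~2), the order $\kappa(\eps)$ is thus exact whenever $\Gamma(W)<B_{\max}$. This includes every identifiable channel that is noisy, in the sense that $B_{\max}>0$. Over a binary symmetric channel, one adversarial substitution is worth a bounded number of random erasures. Over a binary erasure channel, it is worth on the order of $\log(1/\eps)$ of them.

The corruption pattern can have entropy of order $n\eps\log(1/\eps)$ for any channel. Removing the logarithm therefore requires a different argument from that of Lemma~\ref{lem:predict}.

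\begin{lem}[robust prediction without the logarithm]
\label{lem:energy}
In part~1) of Lemma~\ref{lem:predict}, assume that $\PR(A=a)\le e^\beta\,\PR(A=a')$ whenever $a$ and $a'$ differ in one position, and that $\eps\le\delta$. Then the bound may be replaced by $C(\eps/\delta)^{1/8}$, where $C$ depends only on $q$ and $\beta$.
\end{lem}

Lemma~\ref{lem:energy} and Theorem~\ref{thm:finite} are proved in Appendix~\ref{app:finite}. Because the theorem is uniform in the prior, it has a version without a prior.

\begin{cor}[frequentist robustness]
\label{cor:frequentist}
Let $\eta,\eps,\delta$ be as in part~1) of Theorem~\ref{thm:finite}. Consider any estimator that uses the output with erasure probability $\delta$, and let $v(x)$ be its per-letter mean square error when the input is $x\in\cX^n$. There is an estimator $f$ such that, for every fixed input $x$ and every $\eps$-perturbation of its output,
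\[
\avg\E\|x_i-f_i(\tY)\|^2\le v(x)+\Gamma(W)+\eta .
\]
\end{cor}

\begin{IEEEproof}
Consider all laws of $(X,Y,\tY)$ in which $X$ is arbitrary, $Y$ is its channel output, and $\tY$ is an $\eps$-perturbation. They form a polytope. For each of them, $\E\,v(X)\ge\Me_\delta(P)$, so the minimum over $f$ of $\avg\E\,c(X_i,f_i(\tY))-\E\,v(X)$ is at most $\Gamma(W)+\eta$. By Theorem~\ref{thm:minimax}, one $f$ achieves this bound for all these laws. Now take $X$ deterministic.
\end{IEEEproof}

The transitions of Example~\ref{ex:code} are exceptional in the following sense.

\begin{cor}[robustness at most noise levels]
\label{cor:generic}
Let $W$ be identifiable and let $P_n$ be any sequence of priors. For $\xi\in[0,1)$, consider $W$ followed by erasure with probability $\xi$, and let $m(\xi)$ be the limit superior of its per-letter MMSE. For this channel,
\[
\lim_{\eps\downarrow0}\limsup_{n\to\infty}R_\eps(P_n)=\lim_{\xi'\downarrow\xi}m(\xi').
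\]
This equals $m(\xi)$ for all but countably many $\xi$.
\end{cor}

\begin{IEEEproof}
The composite channel is identifiable. Further erasures at rate $\delta$ raise $\xi$ to $\xi+\delta(1-\xi)$, and they are a $\delta$-perturbation. This gives the lower bound, and part~1) of Theorem~\ref{thm:finite} gives the upper bound. The nondecreasing function $m$ has at most countably many jumps.
\end{IEEEproof}

\begin{remark}[an explicit modulus]
\label{rem:modulus}
For identifiable $W$ there is a constant $C$ such that, for all $n$, $P$, $\eps\in(0,1/2]$ and $\delta\in(0,1]$,
\begin{align*}
R_\eps(P)&\le\Me_\delta(P)+C\bigl(\eps\log(1/\eps)/\delta\bigr)^{1/4},\\
\Rc_\eps(P)&\le\cmmse(X|Y)+C\bigl(\eps\log(1/\eps)\bigr)^{1/4}.
\end{align*}
Indeed, there are linear maps $N_y$ with $N_y(\rho W)=\sum_xx\,\rho(x)W(y|x)$. For $s>0$, let $D(p,y)$ be the projection of $N_y(p)/\max\{p(y),s\}$ onto $\cU$. When $p=\rho W$, this is the conditional mean unless $p(y)<s$, so its error is at most $B(\rho)+L|\cY|s$. For such $p$ we also have $\|N_y(p)\|=O(p(y))$, and hence $\|D(\hat p,y)-D(p,y)\|=O(\|\hat p-p\|_1/s)$ for every $\hat p$. Apply either part of Lemma~\ref{lem:predict} to $A=Y$, and call its bound $\Delta$. As in~\eqref{eq:transfer}, the excess error is $O(s+\Delta/s+\eps)$. Take $s=\sqrt\Delta$.
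\end{remark}

\section{Extension: Continuous Costs}
\label{s:costs}

Let $\cU$ now be any compact metric space, and let $c:\cX\times\cU\to\reals$ be continuous, normalized so that $\min_uc(x,u)=0$ for all $x$. Define all errors, and also $B$, $B_{\max}$ and $\Gamma$, with $c$ in place of the squared distance. Estimators may use private randomness.

\begin{thm}[continuous costs]
Theorems~\ref{thm:main}, \ref{thm:causal} and~\ref{thm:finite} hold for the cost $c$. In particular, an identifiable channel has zero price for every such cost.
\end{thm}

\begin{IEEEproof}
The proof of part~2) of Theorem~\ref{thm:finite} applies unchanged. The other proofs, including those of the lemmata, use only that $\cU$ is a compact convex subset of a Euclidean space and that $c$ is continuous, and convex and uniformly Lipschitz in $u$. If the set of estimates is finite, a randomized estimate is a point of a simplex and its cost is linear, so these properties hold. In general, fix $\eta'>0$. By uniform continuity, there is a finite subset of $\cU$ to which every estimate can be rounded measurably while changing its cost by at most $\eta'$ for every $x$. Restricting to this subset changes each error, and also $\Gamma$, by at most $\eta'$. Since $\eta'$ is arbitrary, the claims follow.
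\end{IEEEproof}

\section{Discussion and Future Work}
\label{s:discussion}

In fixed dimension, a Markov restriction and the convergence of second moments make the MMSE continuous~\cite{DK}. For long signals with bounded letters observed through a memoryless channel, two further obstructions arise. One is a phase transition, which independent noise already detects. The other comes from input laws that the channel cannot tell apart, and its worst-case size is $\Gamma(W)$. Theorem~\ref{thm:main} shows that there are no others. For identifiable channels, stability under independent noise therefore certifies that a robust estimator exists.

The estimator comes from a convex program whose size is exponential in $n$. It would be useful to know whether it can be computed efficiently from an oracle for the nominal conditional laws. We have not optimized the exponents in Lemma~\ref{lem:energy} and Remark~\ref{rem:modulus}. The guarantees are per letter, so they say little about sparse signals whose total MMSE is $o(n)$. Unbounded inputs and channels with memory, such as linear inverse problems, are also left open. Lemma~\ref{lem:predict} assumes no channel, so it remains available in those settings.

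\appendices

\section{Background}
\label{app:background}

We use Pinsker's inequality in the form $\|p-p'\|_1\le\sqrt{2\KL(p\|p')}$~\cite{CT}. For any real function $\phi$ of subsets of $\{1,\dots,n\}$, differentiating the polynomial $\E\,\phi(S_t)$ gives
\begin{equation}
\label{eq:derivative}
\frac{d}{dt}\E\,\phi(S_t)=\sum_i\E\bigl[\phi(S_t\cup\{i\})-\phi(S_t\setminus i)\bigr].
\end{equation}

\begin{thm}[minimax theorem~\cite{Fan}]
\label{thm:minimax}
Let $\mathcal C$ be a convex set, and let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space. Let $\Phi:\mathcal C\times\mathcal K\to\reals$ be convex in its first argument, and continuous and affine in its second. Then
\[
\inf_{\mathcal C}\max_{\mathcal K}\Phi=\max_{\mathcal K}\inf_{\mathcal C}\Phi .
\]
\end{thm}

If $\mathcal C$ is also compact and $\Phi$ is continuous, the infimum on the left is attained.

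\begin{thm}[random coding~\cite{CT} and soft covering~\cite{Wyner,Cuff}]
\label{thm:coding}
Let a channel with finite alphabets have mutual information $I_0$ and output law $\nu$ under the input law $\pi$. Draw $N_n$ codewords independently from $\pi^{\otimes n}$, and send a uniformly chosen one.
\begin{enumerate}
\item If $\limsup_n\frac1n\log N_n<I_0$, the optimal probability of decoding error, averaged over the codebook, tends to zero.
\item If $\liminf_n\frac1n\log N_n>I_0$, the total variation distance between the output law and $\nu^{\otimes n}$, averaged over the codebook, tends to zero.
\end{enumerate}
\end{thm}

\section{Proofs of Lemmata~\ref{lem:labels} and~\ref{lem:predict}}
\label{app:predict}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:labels}]
1) Each bit differs with probability $|d(y,y_j)-d(\tilde y,y_j)|\le d(y,\tilde y)$.

2) Every $y_j$ recurs infinitely often, so the law of large numbers recovers every $d(y,y_j)$. These distances determine $y$.

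3) By part~1), $Q_r(a|y)$ is continuous in $y$, so $(WQ_r)(a|x)$ is continuous in $x$. Hence
\[
B_r(\rho)=\sum_a\min_{u\in\cU}\int c(x,u)\,(WQ_r)(a|x)\,\rho(dx)
\]
is continuous. The label is a degraded version of the output, so $B_r\ge B$.

4) The family $\{W(\cdot|x)\}_{x\in\cX}$ is weakly compact, and hence tight. So there are finitely many points among the $y_j$ such that, for every input, the expected distance from the output to the nearest of them is at most $\delta/2$. For large $r_0$, averages of the label bits estimate the distances to all these points with expected maximal error at most $\delta/4$, uniformly in the output. Let $\varphi$ select the point with the smallest estimate. The expected distortion is at most $\delta/2+2\cdot\delta/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:predict}]
The laws of admissible pairs $(A,\tA)$ form a polytope. In either part, the predictors $\hat p$ form a finite product of simplices. The average error is convex in the predictor and linear in the law. By Theorem~\ref{thm:minimax}, it suffices to find a predictor for each fixed admissible law.

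Identify $\cA$ with the integers modulo $q$, and let $V=\tA-A$ letter by letter. Write $\lambda=\lambda_q(\eps)$. Subadditivity of entropy and concavity of $h_2$ give $H(V)\le n\lambda$.

For part~1), let $\tilde p_i$ be the conditional law of $\tA_i$ given $(S,\tA_{S\setminus i})$. This will be the predictor. Apply~\eqref{eq:derivative} to $\phi(s)=I(V;A_s)$ and average over $t\in[1-\delta,1]$. Since $0\le\phi\le H(V)$,
\[
\sum_iI(V;A_i\,|\,S,A_{S\setminus i})=\frac{\E\,\phi(S_1)-\E\,\phi(S_{1-\delta})}{\delta}\le\frac{n\lambda}{\delta}.
\]
Let $w_i$ be the conditional law of $A_i$ given $(S,A_{S\setminus i},V)$. The $i$th term on the left is $\E\,\KL(w_i\|p_i)$. By the inequalities of Pinsker and Jensen,
\[
\avg\E\|w_i-p_i\|_1\le\sqrt{2\lambda/\delta}.
\]
The same argument gives the same bound for $\tilde w_i-\tilde p_i$, where $\tilde w_i$ is the conditional law of $\tA_i$ given $(S,\tA_{S\setminus i},V)$.

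Given $(S,V)$, the strings $A_{S\setminus i}$ and $\tA_{S\setminus i}$ determine each other. So $w_i$ and $\tilde w_i$ are conditioned on the same $\sigma$-field, and they agree on the event $\{V_i=0\}$, which belongs to it. Consequently,
\[
\avg\E\|\tilde p_i-p_i\|_1\le2\sqrt{2\lambda/\delta}+2\eps\le5\sqrt{\lambda/\delta},
\]
where we used $\eps\le h_2(\eps)\le\lambda$ and $\eps,\delta\le1$.

For part~2), condition on the past instead of on $(S,A_{S\setminus i})$. The chain rule gives $\sum_iI(V;A_i|A_{<i})\le n\lambda$, and likewise for $\tA$. The rest of the argument is unchanged, with $\delta$ replaced by $1$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:rule}}
\label{app:rule}

The union $\cD=\bigcup_r\cD_r$ is convex. For each $D\in\cD$, the function $\mathrm{risk}(\cdot,D)$ is continuous. Indeed, the joint law of the input and the output is weakly continuous in $\rho$, the vector $\rho WQ_r$ is continuous in $\rho$, and $D$ is Lipschitz. Apply Theorem~\ref{thm:minimax} to
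\[
\Phi(D,\Lambda)=\int\bigl[\mathrm{risk}(\rho,D)-b(\rho)\bigr]\,\Lambda(d\rho),
\]
where $\Lambda$ ranges over the compact set $\cP(\cP(\cX))$. It remains to show that $\inf_D\Phi(D,\Lambda)\le\Gamma(W)$ for each fixed $\Lambda$.

Draw $\rho$ from $\Lambda$, then a letter $X_0$ from $\rho$, and then its output $Y_0$. Let $\nu=\rho W$. By part~2) of Lemma~\ref{lem:labels}, the continuous map $\nu\mapsto(\nu Q_r)_{r\ge1}$ is one-to-one on the compact set of output laws. Hence the $\sigma$-fields generated by $(\nu Q_r,Y_0)$ increase to that generated by $(\nu,Y_0)$. By martingale convergence and the density of bounded Lipschitz functions in $L^1$, every $\cU$-valued function of $(\nu,Y_0)$ is an $L^1$-limit of Lipschitz functions of the pairs $(\nu Q_r,Y_0)$. Projecting onto $\cU$ places these functions in $\cD$.

Define $c_\rho(y,u)=\E[c(X_0,u)|\rho,Y_0=y]$ through a regular conditional law, so that it is bounded by $L$ and $L$-Lipschitz in $u$. Given $\nu$, the output $Y_0$ has law $\nu$ and is independent of $\rho$. The preceding approximation therefore gives
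\begin{multline}
\label{eq:bayes}
\inf_D\E\,\mathrm{risk}(\rho,D)\\
=\E\int\min_u\Bigl[\int c_{\rho'}(y,u)\,\Lambda(d\rho'|\nu)\Bigr]\nu(dy).
\end{multline}

Given $\nu$, draw $\rho_1,\dots,\rho_J$ independently from $\Lambda(\cdot|\nu)$. Almost surely they all have output law $\nu$. By~\eqref{eq:Gamma} and $B\le b$,
\begin{align*}
\int\min_u\Bigl[\frac1J\sum_jc_{\rho_j}(y,u)\Bigr]\nu(dy)
&=B\Bigl(\frac1J\sum_j\rho_j\Bigr)\\
&\le\frac1J\sum_jb(\rho_j)+\Gamma(W).
\end{align*}
Take expectations and let $J\to\infty$. The law of large numbers holds uniformly in $u$, because the summands are bounded and uniformly Lipschitz on the compact set $\cU$. So the left side tends to~\eqref{eq:bayes}. The right side has expectation $\E\,b(\rho)+\Gamma(W)$, as required. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:fragile}}
\label{app:fragile}

Let $\nu$ be the common output law. Since $W$ is non-constant, there is $x^*$ such that $\nu^*=W(\cdot|x^*)$ differs from $\nu$. Set $\theta=n^{-1/4}$, with $n$ so large that $J\theta<1$.

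Draw $Z\in\{1,\dots,J\}$ with law $\alpha$. Given $Z$, let $X^\circ_1,\dots,X^\circ_n$ be i.i.d.\ with law $\rho_Z$, with channel outputs $Y^\circ_i$. Mark each position independently with probability $Z\theta$. At unmarked positions, put $(X_i,Y_i)=(X^\circ_i,Y^\circ_i)$. At marked positions, put $X_i=x^*$ and draw $Y_i$ afresh from $\nu^*$. Let $P_n$ be the law of $X$. Then $Y$ is the channel output of $X$.

\textit{Part 1).} Revealing $Z$ and the marks makes the letters independent. Hence $\mmse(X|Y)\ge(1-J\theta)B_-$. This also bounds $\cmmse(X|Y)$ and $M_\delta(P_n)$ from below.

For the upper bounds, choose a Lipschitz $\psi:\cY\to[0,1]$ with $a=\int\psi\,d\nu^*-\int\psi\,d\nu>0$. Let $Y'$ be a memoryless $\delta$-degradation with kernel $K$. For small $\delta$,
\[
a_K\triangleq\int\psi\,d(\nu^*K)-\int\psi\,d(\nu K)\ge a/2,
\]
uniformly in $K$. Given $Z$, the variables $\psi(Y'_i)$ are i.i.d.\ with mean $\int\psi\,d(\nu K)+Z\theta a_K$. By Chebyshev's inequality, their average over the first $\lceil n^{3/4}\rceil$ positions identifies $Z$ with error probability $O(n^{-1/4})$, uniformly in $K$.

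Fix $\eta>0$. For each $j$, choose a Lipschitz map from $\cY$ to $\cU$ whose one-letter error under $\rho_j$ is at most $B(\rho_j)+\eta$. At all later positions, apply the map indexed by the estimate of $Z$. The per-letter error is at most $B_-+\eta+C_\eta\delta+o(1)$, uniformly in $K$, where $C_\eta$ depends on the Lipschitz constants. Letting $n\to\infty$, $\delta\downarrow0$ and $\eta\downarrow0$ proves the claim for $M_\delta$. The estimator is causal, so taking $K$ to be the identity proves the other two claims.

\textit{Part 2).} Draw $\Theta$ uniformly from $[0,\eps]$. Replace each letter of $Y$, independently with probability $\Theta$, by a fresh draw from $\nu^*$. The result $\tY$ is an $\eps$-perturbation of the required kind.

Let $F$ be the set of positions that were marked or replaced. Off $F$ we have $\tY_i=Y^\circ_i$, and on $F$ the letters are fresh draws from $\nu^*$. Given $(Z,\Theta)$, the set $F$ is independent of $(X^\circ,Y^\circ)$ and contains each position independently with probability
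\[
\Theta'=Z\theta+(1-Z\theta)\Theta .
\]
For each value of $Z$, the law of $\Theta'$ converges in total variation to the uniform law on $[0,\eps]$. Hence the law of $(X^\circ,\tY)$ is within $o(1)$, in total variation, of the law obtained when $F$ is independent of $(Z,X^\circ,Y^\circ)$. Under that law, $\tY$ is a degraded version of $Y^\circ$. As the cost is bounded,
\[
\mmse(X^\circ|\tY)\ge\mmse(X^\circ|Y^\circ)-o(1).
\]
The letters of $Y^\circ$ are i.i.d.\ with law $\nu$ for every value of $Z$. So the letters at positions other than $i$ are independent of $(X^\circ_i,Y^\circ_i)$. Since $X_i^\circ$ has law $\sum_j\alpha_j\rho_j$, we get $\mmse(X^\circ|Y^\circ)=B_+$. Finally, replacing $X^\circ$ by $X$ changes the error of any $\cU$-valued estimator by at most $LJ\theta$, which tends to zero. \hfill\IEEEQED

\section{Proofs for Section~\ref{s:finite}}
\label{app:finite}

In the next proof, the corruption pattern is replaced by side information of rate $O(\eps)$: a sample of a block of letters, drawn from its conditional law given a perturbed context.

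\begin{IEEEproof}[Proof of Lemma~\ref{lem:energy}]
As before, Theorem~\ref{thm:minimax} lets us fix the law of $(A,\tA)$. Let $A'$ be a conditionally independent copy of $A$ given $\tA$. The pair $(A,A')$ is exchangeable, and the number $N$ of positions where the two strings differ satisfies $\E N\le2\eps n$. Let $p'_i$ be the same function of $(S,A'_{S\setminus i})$ as $p_i$ is of $(S,A_{S\setminus i})$. The predictor $\hat p_i=\E[p_i|\tA,S]$ satisfies
\begin{equation}
\label{eq:copy}
\E\|\hat p_i-p_i\|_1^2\le q\,\E\|\hat p_i-p_i\|^2=\frac q2\,\E\|p_i-p'_i\|^2 .
\end{equation}
Let $G(t)$ be the value of $\avg\E\|p_i-p'_i\|^2$ when $\tau=t$ in~\eqref{eq:S}. Put $h=\sqrt{\eps\delta}\le\delta$, fix $t\in[1-\delta,1-h]$, and let $F=S_{t+h}\setminus S_t$. The event $\{i\in F\}$ has probability $h$ and is independent of $S_t\setminus i$. Hence
\begin{equation}
\label{eq:block}
hn\,G(t)=\E\sum_{i\in F}\|p_i-p'_i\|^2 .
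\end{equation}

\textit{A sample that carries little information.} Fix $T$, and hence $S_t$ and $F$. Let $\mu$ be the conditional law of $A_F$ given $A_{S_t}$, and let $\mu'$ be the same conditional law evaluated at $A'_{S_t}$. For $i\in F$, their marginals are $p_i$ and $p'_i$. The hypothesis of the lemma passes to all marginals of $A$, so $\mu'\le e^{2\beta N}\mu$. Given $(A,A')$, draw $A^\circ\in\cA^F$ from $\mu'$. Since $\mu$ is a function of $A_{S_t}$,
\begin{align*}
I(A_F;A^\circ|A_{S_t})&\le I(A,A';A^\circ|A_{S_t})\\
&\le\E\,\KL(\mu'\|\mu)\le4\beta\eps n .
\end{align*}
Put $J_i=I(A_i;A^\circ|A_{S_t})$ for $i\in F$. By subadditivity of entropy given $(A_{S_t},A^\circ)$,
\[
\sum_{i\in F}J_i\le\sum_{i\in F}H(A_i|A_{S_t})-H(A_F|A_{S_t})+4\beta\eps n .
\]

We now average over $T$. Let $\Psi(t)=\E\,\phi(S_t)$ for $\phi(s)=H(A_s)$. By~\eqref{eq:derivative}, $\Psi'(t)=\sum_iH(A_i|S_t,A_{S_t\setminus i})$. So $\Psi'$ is nonincreasing, with values in $[0,n\log q]$. The entropy terms above average to $h\Psi'(t)-[\Psi(t+h)-\Psi(t)]$. Therefore,
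\begin{equation}
\label{eq:info}
\E\sum_{i\in F}J_i\le h\bigl[\Psi'(t)-\Psi'(t+h)\bigr]+4\beta\eps n .
\end{equation}

\textit{Comparing the predictions.} Let $e_i$, $e'_i$ and $e^\circ_i$ be the unit vectors in $\reals^q$ that indicate $A_i$, $A'_i$ and $A^\circ_i$. Then
\begin{multline}
\label{eq:identity}
\|p_i-p'_i\|^2=\langle e_i-p_i,p'_i-p_i\rangle+\langle e'_i-p'_i,p_i-p'_i\rangle\\
+\langle e_i-e'_i,p_i-p'_i\rangle .
\end{multline}
Fix $T$ and $i\in F$, and let $w_i$ be the conditional law of $A_i$ given $(A_{S_t},A^\circ)$. We have $\E\langle e_i-p_i,p_i\rangle=0$ and $\E[e^\circ_i|A,A']=p'_i$. So the first term of~\eqref{eq:identity} has expectation
\begin{align*}
\E\langle e_i-p_i,e^\circ_i\rangle&=\E\langle w_i-p_i,e^\circ_i\rangle\\
&\le\tfrac12\E\|w_i-p_i\|_1\le\sqrt{J_i/2}.
\end{align*}
The second term has the same expectation, by exchangeability. The third is at most $2\cdot\mathbf 1\{A_i\ne A'_i\}$. Sum over $i\in F$ and average over $T$. By~\eqref{eq:block}, \eqref{eq:info}, $\E|F|=hn$ and the Cauchy--Schwarz inequality,
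\[
G(t)\le\sqrt{\frac{2[\Psi'(t)-\Psi'(t+h)]}{n}+\frac{8\beta\eps}{h}}+4\eps .
\]
The integral of $\Psi'(t)-\Psi'(t+h)$ over $[1-\delta,1-h]$ is at most $hn\log q$. For $t>1-h$ we use $G(t)\le2$. By the Cauchy--Schwarz inequality,
\[
\E\,G(\tau)\le\sqrt{\frac{2h\log q}{\delta}+\frac{8\beta\eps}{h}}+4\eps+\frac{2h}{\delta}.
\]
Since $h/\delta=\eps/h=\sqrt{\eps/\delta}\le1$, the right side is $O((\eps/\delta)^{1/4})$. Together with~\eqref{eq:copy} and Jensen's inequality, this proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
1) For finite alphabets $B$ is continuous, so Lemma~\ref{lem:rule} applies with $b=B$ and $\eta/2$. Since $\nu\mapsto\nu Q_r$ is linear, the resulting rule is a Lipschitz function of the output law and the output letter. Repeat the derivation of~\eqref{eq:transfer} with $A=Y$ and $\tA=\tY$. Since $S_{1-\delta}\subseteq S$, it gives
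\[
R_\eps(P)\le\Me_\delta(P)+\Gamma(W)+\eta/2+L\ell(\Delta+\eps),
\]
where $\Delta$ is the average prediction error. Lemma~\ref{lem:predict} gives $\Delta=O(\sqrt{\eps\log(1/\eps)/\delta})$. If all entries of $W$ are at least $w_0>0$, changing one letter changes the probability of an output string by a factor of at most $1/w_0$, as was also used in~\cite{PW}. Lemma~\ref{lem:energy} then gives $\Delta=O((\eps/\delta)^{1/8})$. In both cases $L\ell(\Delta+\eps)\le\eta/2$ once $C_1$ is large enough.

2) Choose an input law $\pi$ of full support with $B(\pi)\ge B_{\max}-\eta$. Then $I(\pi)>0$, and $\pi W$ has full support. Let $\tY$ be obtained by replacing each output letter, independently with probability $\eps$, by a uniform letter. Call the composite channel $W_\eps$, and its mutual information under $\pi$ call $I_\eps$. We claim that there is $a>0$ such that, for small $\eps$,
\[
I_\eps\le I(\pi)-a\,\kappa(\eps).
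\]
Convexity in the channel gives $I_\eps\le(1-\eps)I(\pi)$, which covers the case of positive entries. In the other case, the output entropy changes by $O(\eps)$, whereas the entropy of a row with $z$ zeros changes by $(z/|\cY|)\,\eps\log(1/\eps)+O(\eps)$. This proves the claim.

If $C_2$ is small enough, then $I_\eps<(1-\delta)I(\pi)$. Choose a rate strictly between these two numbers, draw a codebook of that rate from $\pi^{\otimes n}$, and let $P$ be the law of a uniformly chosen codeword. The channel with erasures has mutual information $(1-\delta)I(\pi)$. By part~1) of Theorem~\ref{thm:coding}, the average of $\Me_\delta(P)$ over the codebook tends to zero.

Fix a position $i$, and split the codebook according to the $i$th letter. The fraction of codewords with letter $x$ tends to $\pi(x)>0$ in probability, and their remaining letters are i.i.d.\ with law $\pi$. Apply part~2) of Theorem~\ref{thm:coding} to each of these subcodes. The law of $(\tY_j)_{j\ne i}$ given $X_i=x$ approaches $(\pi W_\eps)^{\otimes(n-1)}$ in expected total variation. Thus the law of $(X_i,\tY)$ approaches one in which $X_i$ has law $\pi$, $\tY_i$ is its output through $W_\eps$, and the other letters are independent of this pair. Under that law, the error in estimating $X_i$ is at least $B(\pi)$.

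By symmetry, the convergence is uniform in $i$. Hence the average of $R_\eps(P)\ge\mmse(X|\tY)$ over the codebook is at least $B(\pi)-o(1)$. So some sequence of codebooks has $R_\eps(P)-\Me_\delta(P)\ge B(\pi)-o(1)$.
\end{IEEEproof}

\end{document}
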